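\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\overline{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\begin{center}
\LARGE Statistical limits of Wasserstein GANs with local generators in high dimension
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
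\end{center}

\begin{abstract}
We study the estimation of the law of $X=g(Z)\in\R^d$ when each component of the generator $g$ is a $\beta$-H\"older function of at most $d_g$ latent variables. For fixed $d$, this law can be learned at the rate $n^{-\beta/(2\beta+d_g)}$, which is usually read as an escape from the curse of dimension. We let $d$ grow and measure the error by the Wasserstein distance per coordinate. For every $d_g\ge2$ and every $\beta$, there is a transition at $d=n$. If $d\le n^{1-\eta}$, a Wasserstein GAN converges at a polynomial rate. If $d\ge n^{1+\eta}$, the minimax risk is at least a power of $1/\log n$, and if $d$ exceeds a fixed power of $n$, it is bounded away from zero. For $d_g=1$, in contrast, $\log d=o(n)$ suffices for consistency. The obstruction comes from latent variables that influence many components. With $m$ such variables and $d_g\ge3$, we show in a wide range of parameters that the minimax rate is $n^{-1/m}$ up to logarithmic factors, regardless of $\beta$ and $d_g$. The lower bounds apply to all estimators, hold with known dependency structure, and carry over to distributional forecasting.
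\end{abstract}

\section{Introduction}

A generative model represents the distribution of a vector $X\in\R^d$ as the law of $g(Z)$, where $Z$ has independent components and $g$ is called the \emph{generator}. Wasserstein generative adversarial networks (WGANs, cf.\ \cite{wgan}) fit $g$ to observations $X_1,\dots,X_n$ by comparing real and generated data through Lipschitz test functions, the \emph{critics}. They are applied to images and to large panels of time series, where $d$ can be far greater than $n$. A statistical explanation of their performance has to rest on some structure of $g$.

Haas and Richter \cite{hr} proposed a very simple structure: each component of $g$ is a $\beta$-H\"older function of only $d_g$ latent variables. We call such generators \emph{local}. Up to logarithmic factors, they obtained the rate $n^{-\beta/(2\beta+d_g)}$ in a modified Wasserstein distance. Since neither $d$ nor the latent dimension $d_Z$ occurs in the exponent, they concluded that the curse of dimension is avoided. Their constants may depend on $d$ and $d_Z$, however, so the result does not cover data whose dimension is comparable to the sample size.

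This paper asks whether local generators can be learned in that regime, if we only require a small error \emph{per coordinate}. There are good reasons to expect a positive answer. Each new coordinate adds one function of $d_g$ variables, and it also adds $n$ observed numbers. All marginals of a fixed order can be estimated as soon as $\log d=o(n)$. If $Z$ were observed, the task would split into $d$ low-dimensional regressions. We show that the answer is nevertheless negative, already for $d_g=2$ and for arbitrarily large $\beta$.

For fixed $d$, much has been learned since \cite{hr}. Bounds for singular laws were given in \cite{sbd}. The rate $n^{-\beta/(2\beta+d_g)}$ was proved for the Wasserstein distance itself, and for compositions of local maps, in \cite{chae}. For $\beta$-smooth generators of $m\ge2$ latent variables, the minimax rate is $n^{-\beta/(2\beta+m-2)}$ up to logarithmic factors, cf.\ \cite{sal,ty}. Exponents governed by a local dimension are also known for graphical models \cite{be,vta}. Where the dependence on $d$ is tracked, there are upper bounds polynomial in $d$ \cite{yak} and dimension-free bounds for low-dimensional marginals \cite{loc}. The negative results closest to ours are \cite{cllm,cll}. They are computational: \cite{cllm} assumes local pseudorandom generators and concerns critics of polynomial size, and \cite{cll} concerns statistical query algorithms. Our results add the following to this picture.
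\begin{enumerate}
\item For $d_g\ge2$, the class of \cite{hr} can be learned at a polynomial rate if $d\le n^{1-\eta}$, and cannot if $d\ge n^{1+\eta}$. For $d\ge n^A$, with an absolute constant $A$, the minimax risk does not tend to zero.
\item The condition $d_g\ge 2$ is sharp. For $d_g=1$, the risk is at most a power of $\log(d)/n$.
\item The quantity to be compared with $n$ is the \emph{fan-out} $\Delta$, the number of components that a single latent variable influences. The transition in the first item occurs at $\Delta=n$, and given $\Delta$, the dimension enters the upper bound only through $\log d$.
\item If $m$ \emph{global} latent variables are exempt from the fan-out restriction, the curse of dimension returns in the exponent. For $d_g\ge3$, large $m$ and polynomial ranges of $\Delta<n<d$, the minimax rate is $n^{-1/m}$ up to logarithmic factors.
\end{enumerate}

Technically, the lower bounds combine ideas from coding theory and cryptography. We construct families in which one observation discloses one piece of a long hidden message and nothing about the other pieces, as in symmetric private information retrieval \cite{gikm}. We use the local decoding of Reed--Muller codes along lines (cf.\ \cite{yek}), sparse parity checks \cite{gal}, and the random masks that reduce locality in \cite{fkn,aik}. The additional work is to keep the size of the construction almost linear, to make the hidden information visible in the Wasserstein distance per coordinate, and to realize everything with smooth functions. The upper bounds use a minimum distance estimator in the sense of \cite{yat}, with Kantorovich potentials as critics as in \cite{chae}. Conditioning on the inputs of large fan-out is a familiar step in the study of local samplers, cf.\ \cite{kow}.

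Section \ref{sec:model} defines the model and the estimator. Section \ref{sec:upper} contains the upper bounds, and Section \ref{sec:lower} the lower bounds and minimax rates. Section \ref{sec:ts} treats time series, and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

We use the following notation. We write $[r]=\{1,\dots,r\}$, and $|x|$, $|x|_1$, $|x|_\infty$ for the Euclidean, $\ell^1$ and maximum norms. $W_1$ is the 1-Wasserstein distance with Euclidean cost. For a prime $p$, the field $\F_p$ is identified with $\{0,\dots,p-1\}$, and $\dist$ is the Hamming distance. Finally, $\e(t)=\exp(2\pi\mathrm{i}t)$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $d$.

\section{The model and the WGAN estimator}\label{sec:model}

Fix $\beta\ge1$ and $K>0$, and let $s=\lceil\beta\rceil-1$. By $C^\beta([0,1]^r,K)$ we denote the set of functions with
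\[
\sum_{|\alpha|\le s}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=s}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{\beta-s}}\le K .
\]
These functions are bounded by $K$ and are $K$-Lipschitz for $|\cdot|_\infty$. Throughout, $n,d\ge2$.

\subsection{Model assumption and risk}

A local generator uses at most $d_gd$ latent variables, so we put $d_Z=d_gd$. Let $Z$ be uniform on $[0,1]^{d_Z}$, and let $P_g$ be the law of $g(Z)$.

\begin{defi}[Local generators]\label{def:class}
Let $\G$ be the set of all $g:[0,1]^{d_Z}\to\R^d$ of the form
\[
g_j(z)=f_j(z_{S_j}),\qquad |S_j|\le d_g,\qquad f_j\in C^\beta([0,1]^{|S_j|},K),\qquad j\in[d].
\]
The \emph{fan-out} of the latent variable $z_w$ is the number of $j$ with $w\in S_j$. For $0\le m\le d_Z$ and $1\le\Delta\le d$, let $\G(m,\Delta)$ consist of those $g\in\G$ for which all latent variables except the first $m$ have fan-out at most $\Delta$. The first $m$ variables are called \emph{global}.
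\end{defi}

The class $\G=\G(0,d)$ is that of \cite[Definition 2.1]{hr}. Permuting the latent variables does not change $P_g$, so the position of the global variables carries no information.

The cube $[0,1]^d$ has diameter $\sqrt d$. We therefore use the Wasserstein distance per coordinate,
\[
\W(P,P'):=d^{-1/2}\,W_1(P,P').
\]
For i.i.d.\ observations $X_1,\dots,X_n$ with law $P_g$, define the minimax risks
\[
R_n(m,\Delta):=\inf_{\hat P}\sup_{g\in\G(m,\Delta)}\E\,\W(\hat P,P_g),\qquad R_n:=R_n(0,d).
\]
The infimum is over all, possibly randomized, estimators. Ignoring the data gives $R_n\le K$.

\subsection{The estimator}

Let $\ep=\min\{1,(\Delta/n)^{\beta/(2\beta+d_g)}\}$. Let $\G_\ep\subset\G(m,\Delta)$ be the finite set of generators whose functions $f_j$ belong to fixed minimal $\ep$-nets, for $\|\cdot\|_\infty$, of the H\"older balls. We fit a generator together with one value of the global variables per observation. The parameter set is
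\[
\Theta:=\G_\ep\times\big(\{1/n,2/n,\dots,1\}^m\big)^n .
\]
For $\theta=(g,h_1,\dots,h_n)$, let $P_{\theta,i}$ be the law of $g(h_i,Z')$, where $Z'$ is uniform on $[0,1]^{d_Z-m}$. Write $\E_\theta$ for the expectation under $\bigotimes_iP_{\theta,i}$.

For each ordered pair of such laws, fix a $d^{-1/2}$-Lipschitz function that attains their distance $\W$ in the Kantorovich--Rubinstein duality. For $\theta,\theta'\in\Theta$, let $f_i$ be the function belonging to $(P_{\theta,i},P_{\theta',i})$, and form the critic $F(x_1,\dots,x_n)=\frac1n\sum_if_i(x_i)$. Let $\mathcal F$ be the set of these critics. We define
\begin{equation}\label{eq:est}
\hat\theta\in\argmin_{\theta\in\Theta}\max_{F\in\mathcal F}\big|F(X_1,\dots,X_n)-\E_\theta F\big|,\qquad \hat P_n:=\frac1n\sum_{i=1}^nP_{\hat\theta,i}.
\end{equation}
For $m=0$, this is a WGAN with finite generator and critic classes, and $\hat P_n=P_{\hat g}$. We make no claim about its computational cost.

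\section{Theoretical results for small fan-out}\label{sec:upper}

The first result makes the dependence on all dimensions explicit.

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $d_g,\beta,K$, such that the estimator \eqref{eq:est} satisfies, for all $g\in\G(m,\Delta)$,
\[
\E\,\W(\hat P_n,P_g)\le C\Big[\Big(\frac\Delta n\Big)^{\frac\beta{2\beta+d_g}}+\Big(\frac{\Delta\log d}n\Big)^{1/2}+\Big(\frac{\Delta m\log n}d\Big)^{1/2}+\mathbf 1_{\{m\ge1\}}\,n^{-\frac1{m\vee3}}\Big].
\]
\end{thm}

\textbf{Remark on the rate}. If $m=0$ and $\Delta$ is bounded, the rate of \cite{hr} holds for $\W$ as long as $\log d\le n^{d_g/(2\beta+d_g)}$, although the sets $S_j$ are unknown. For the whole class $\G$, the sample size $n$ is replaced by $n/d$. Global variables avoid this loss at the price of the term $n^{-1/m}$. Section \ref{sec:lower} shows that neither the threshold $\Delta=n$ nor this term can be removed.

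If every component depends on a single latent variable, no restriction on the fan-out is needed.

\begin{thm}\label{thm:one}
Let $d_g=1$. Then $R_n\le C(\log(d)/n)^{1/12}$, where $C$ depends only on $K$.
\end{thm}

\textbf{Remark on critics}. This bound is attained by a WGAN whose critics each look at $O(n^{1/4})$ coordinates. We have not optimized the exponent $1/12$.

\section{Theoretical results for large fan-out}\label{sec:lower}

In this section, $\eta\in(0,1/2]$ is arbitrary. Unless stated otherwise, $C$ and $n_0$ depend only on $\eta,\beta,K$.

\subsection{The transition at $d=n$}

\begin{thm}\label{thm:threshold}
Let $d_g\ge2$.
\begin{itemize}
\item[(i)] If $n\ge n_0$ and $d\ge\Delta\ge n^{1+\eta}$, then $R_n(0,\Delta)\ge(\log n)^{-C}$.
\item[(ii)] There are an absolute constant $A$ and a constant $c=c(\beta,K)>0$ with the following property. Let $d\ge n^A$. If $\Delta\ge n^A$, or if $m\ge A\log n$ and $\Delta\ge A$, then $R_n(m,\Delta)\ge c$.
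\end{itemize}
\end{thm}

Taking $m=0$ and $\Delta=d$ in Theorems \ref{thm:upper} and \ref{thm:threshold} answers the question from the introduction.

\begin{cor}\label{cor:phase}
Let $d_g\ge2$ and $d=\lceil n^a\rceil$. For large $n$, with constants depending on $a,d_g,\beta,K$,
\[
R_n\le Cn^{-\frac{(1-a)\beta}{2\beta+d_g}}\ \text{ if }0<a<1,\qquad R_n\ge(\log n)^{-C}\ \text{ if }a>1,\qquad R_n\ge c\ \text{ if }a\ge A.
\]
\end{cor}

In the last regime, ignoring the data is minimax optimal up to a constant factor. This does not contradict the theorems of \cite{hr,chae}, which keep $d$ fixed.

\subsection{The minimax rate with global latent variables}

\begin{thm}\label{thm:global}
Let $n\ge n_0$, $d\ge n^{1+\eta}$ and $m\ge1$.
\begin{itemize}
\item[(i)] If $d_g\ge2$ and $\Delta\ge5$, then $R_n(m,\Delta)\ge n^{-\beta/m}(\log n)^{-C}$.
\item[(ii)] If $d_g\ge3$, $\Delta\ge n^\eta$, $d\le n^{1/\eta}$ and $m\ge2/\eta$, then $R_n(m,\Delta)\ge n^{-1/m}(\log n)^{-C}$.
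\end{itemize}
\end{thm}

\begin{cor}[Minimax rate]\label{cor:rate}
Fix $m\ge(2+d_g/\beta)/\eta$, and let $n^{1+\eta}\le d\le n^{1/\eta}$. Suppose that one of the following holds:
\begin{itemize}
\item $d_g\ge3$ and $n^\eta\le\Delta\le n^{1-\eta}$,
\item $d_g\ge2$, $\beta=1$ and $5\le\Delta\le n^{1-\eta}$.
\end{itemize}
Then for $n\ge n_0$, with $C'$ depending on $m,\eta,d_g,\beta,K$,
\[
n^{-1/m}(\log n)^{-C}\le R_n(m,\Delta)\le C'n^{-1/m}.
\]
\end{cor}

Indeed, the first three terms in Theorem \ref{thm:upper} are $O(n^{-1/m})$ under these conditions.

\textbf{Remark on the exponent}. For fixed $d$, the class $\G(m,\Delta)$ is learned at the rate $n^{-\beta/(2\beta+d_g)}$ for every $m$. In Corollary \ref{cor:rate}, both $\beta$ and $d_g$ have disappeared from the exponent. What remains is the rate of an empirical measure in dimension $m$. For $\beta>1$, this is even slower than the fixed-dimensional rate $n^{-\beta/(2\beta+m-2)}$ of \cite{sal} for generators that depend on $m$ variables without any locality.

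\textbf{Remark on the assumptions}. The lower bounds remain true if the sets $S_j$ are known, and if the cost $d^{-1/2}|x-y|$ is replaced by the smaller cost $d^{-1}|x-y|_1$. The hard generators are infinitely differentiable and take values in $[0,1]^d$.

\textbf{Remark on the mechanism}. Given the global variables $H$, an observation encodes a uniform point of a coset $\psi+V(H)$ in a finite vector space. The subspace $V(H)$ is known and $\psi$ is unknown. The sample determines $\psi$ only modulo $\bigcap_iV(H^i)$. We arrange that this intersection typically contains a vector which is far from $V(H)$ for a fresh $H$. The sample then does not determine, even approximately, where the next observation lies. Switching between the subspaces with smooth cut-off functions costs a factor $n^{-\beta/m}$. For Theorem \ref{thm:global}(ii), we instead add many slowly varying angles modulo one. This produces a rapidly varying function of $H$, at a cost that does not depend on $\beta$ up to logarithmic factors.

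\section{High-dimensional time series forecasting}\label{sec:ts}

The upper bounds extend to stationary absolutely regular sequences, which is the framework of \cite{hr}. If $\beta_X(\ell)$ are the mixing coefficients, the subsample $X_\ell,X_{2\ell},\dots$ of size $N=\lfloor n/\ell\rfloor$ is within total variation distance $N\beta_X(\ell)$ of an i.i.d.\ sample. Theorems \ref{thm:upper} and \ref{thm:one} therefore hold with $n$ replaced by $N$ and an additional term $2KN\beta_X(\ell)$.

The lower bounds apply to forecasting. Let $Y_i$ and $Z_i'$, $i\in\Z$, be independent and uniform on $[0,1]^m$ and $[0,1]^{d_Z-m}$, and put
\[
X_i=g(Y_i,Z_i'),\qquad A_i=(X_i,Y_{i+1}),\qquad g\in\G(m,\Delta).
\]
Then $(A_i)$ is a stationary Markov chain whose mixing coefficients vanish from lag two on. The forecast distribution of $X_i$ given the past is $P_{g,Y_i}$, where $P_{g,y}$ is the law of $g(y,Z_1')$.

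\begin{cor}\label{cor:ts}
Under the conditions of Corollary \ref{cor:rate} and for large $n$, every estimator $(\hat P_y)_y$ based on $(X_i,Y_i)$, $i\in[n]$, satisfies
\[
\sup_{g\in\G(m,\Delta)}\E\int_{[0,1]^m}\W(\hat P_y,P_{g,y})\,\mathrm dy\ge n^{-1/m}(\log n)^{-C}.
\]
\end{cor}

Each coordinate of the conditional mean is a $\beta$-H\"older function of at most $d_g$ covariates. Point forecasts are thus low-dimensional regression problems, while the joint distributional forecast suffers from the full dimension $m$ of the covariates.

\section{Conclusion}\label{sec:concl}

A bound on the number of latent variables per component does not by itself make a generator learnable once the dimension exceeds the sample size. A bound on the number of components per latent variable, in addition, does. Latent variables that are exempt from it can enter the exponent of the minimax rate. To our knowledge, these are the first information-theoretic results of this kind for local generators.

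Some questions remain. We do not know whether the constant $A$ in Corollary \ref{cor:phase} can be replaced by any $a>1$; our value of $A$ is large and $c$ is very small. For $\beta>1$ and large $m$, if $d_g=2$ or $\Delta$ is bounded, we only locate the minimax exponent between $1/m$ and $\beta/m$. Our hard examples are designed for the purpose, and it would be useful to find natural conditions that exclude them while allowing many global variables.

\appendix

\section{Proofs of Section \ref{sec:upper}}

We use two standard facts. First, $C^\beta([0,1]^r,K)$ has an $\ep$-net for $\|\cdot\|_\infty$ of log-cardinality at most $C\ep^{-r/\beta}$ \cite[Theorem 2.7.1]{vw}. Second, if $\Phi$ is $\sigma$-Lipschitz and $Z$ is standard Gaussian, then $\log\E e^{t(\Phi(Z)-\E\Phi(Z))}\le t^2\sigma^2/2$ for all $t$ \cite[Theorem 5.5]{blm}. The same holds if $Z$ is uniform on a unit cube, since this law is a 1-Lipschitz image of the Gaussian law.

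\begin{proof}[Proof of Theorem \ref{thm:upper}]
The loss is at most $2K$, so we may assume $\Delta\le n$. Write $X_i=g(H_i,Z_i')$ and condition on the global variables $H_1,\dots,H_n$. Put $\theta^*=(g,H_1,\dots,H_n)$ and
\[
D(\theta,\theta'):=\frac1n\sum_{i=1}^n\W(P_{\theta,i},P_{\theta',i}),\qquad \xi:=\max_{F\in\mathcal F}|F(X_1,\dots,X_n)-\E_{\theta^*}F| .
\]
We always have $\max_F|\E_\theta F-\E_{\theta'}F|\le D(\theta,\theta')$, with equality for $\theta,\theta'\in\Theta$. Choose $\theta^\circ\in\Theta$ with $D(\theta^*,\theta^\circ)\le\ep+K/n$. By the definition of $\hat\theta$,
\[
D(\hat\theta,\theta^\circ)\le2\max_F|F(X_1,\dots,X_n)-\E_{\theta^\circ}F|\le2\xi+2D(\theta^*,\theta^\circ).
\]
Hence $D(\hat\theta,\theta^*)\le2\xi+3\ep+3K/n$.

The fan-out restriction gives
\[
|g(h,z)-g(h,z')|^2\le K^2\sum_{j=1}^d\sum_{w\in S_j,\,w>m}(z_w-z_w')^2\le K^2\Delta|z-z'|^2 .
\]
So each $F(X_1,\dots,X_n)$ is a Lipschitz function of $(Z_1',\dots,Z_n')$ with constant $K(\Delta/(nd))^{1/2}$. There are at most $(d_Z+1)^{d_g}$ choices for each $S_j$. Therefore
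\[
\log(2|\mathcal F|)\le Cd\,(\ep^{-d_g/\beta}+\log d)+2nm\log n .
\]
The maximal inequality for sub-Gaussian variables yields
\[
\E\xi\le K\Big(\frac{2\Delta\log(2|\mathcal F|)}{nd}\Big)^{1/2}\le C\Big[\ep+\Big(\frac{\Delta\log d}n\Big)^{1/2}+\Big(\frac{\Delta m\log n}d\Big)^{1/2}\Big].
\]
By convexity, $\W(\hat P_n,\frac1n\sum_iP_{\theta^*,i})\le D(\hat\theta,\theta^*)$. For $m=0$, this completes the proof.

For $m\ge1$, we have $\W(\frac1n\sum_iP_{\theta^*,i},P_g)\le Kw_n$. Here $w_n$ is the Wasserstein distance, with cost $|\cdot|_\infty$, between the empirical measure $\mu_n$ of the $H_i$ and the uniform law $\mu$. Telescoping a Lipschitz function along dyadic cubes gives, for every $J\ge0$,
\[
\E w_n\le2^{-J}+\sum_{l=1}^J2^{-l}\sum_{I\text{ of side }2^{-l}}\E|\mu_n(I)-\mu(I)|\le2^{-J}+n^{-1/2}\sum_{l=1}^J2^{l(m/2-1)} .
\]
For $m\ge3$ and $2^J\le n^{1/m}<2^{J+1}$, this is at most $6n^{-1/m}$. The cases $m=1,2$ follow from $m=3$ by projection.
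\end{proof}

For $J\subset[d]$, let $P_J$ be the marginal of $P$ on $J$, and let $W_J(P,P')$ be the Wasserstein distance between $P_J$ and $P_J'$ with cost $|\cdot|_\infty$.

\begin{lem}[Marginals determine the law if $d_g=1$]\label{lem:marg}
There are $c,C>0$, depending only on $K$, with the following property. Let $d_g=1$, $\ep\in(0,1]$, $M=\lceil K/\ep\rceil$ and $\lambda=c\ep^3$. If $g,g'\in\G$ satisfy $W_J(P_g,P_{g'})\le\lambda$ for all $|J|\le2M^3$, then $\W(P_g,P_{g'})\le C\ep$.
\end{lem}

\begin{proof}
Write $P=P_g$ and $P'=P_{g'}$. Let $\rho$ be the infimum of $\max_j(\E|X_j-X_j'|^2)^{1/2}$ over all couplings. It is a metric, it dominates $\W$, and it does not increase when passing to marginals. The $\rho$-distance of two product measures is at most the largest distance between corresponding factors.

Each generator partitions $[d]$ into independent \emph{blocks} of coordinates that share a latent variable. A \emph{cell} is a nonempty intersection of a block of $g$ with a block of $g'$. We claim that
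\begin{equation}\label{eq:block}
\rho(P_B,P_B')\le C\ep\qquad\text{for each block $B$ of $g$.}
\end{equation}
Call a cell in $B$ active if one of its coordinates has variance greater than $\ep^2$ under $P$.

Suppose that $B$ has $2M$ active cells, and take one such coordinate from each. These coordinates are independent under $P'$, so their covariances under $P$ are at most $4K\lambda$ in absolute value. For small $c$, all eigenvalues of their covariance matrix $\Sigma$ exceed $\ep^2-8MK\lambda\ge\ep^2/2$. On the other hand, split $[0,1]$ into $M$ equal intervals. Each centered function $f_j-\int f_j$ is a step function on these intervals plus an error $e_j$ with $|e_j|\le\ep/2$. There are $M$ orthonormal vectors $a^1,\dots,a^M\in\R^{2M}$ for which the linear combinations of the step functions vanish. Bessel's inequality gives
\[
\sum_{l=1}^M(a^l)^\top\Sigma a^l=\int\sum_{l=1}^M\Big(\sum_ja_j^le_j\Big)^2\le\int\sum_je_j^2\le M\ep^2/2,
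\]
a contradiction. So there are fewer than $2M$ active cells.

For each active cell and each pair $(z,z')$ of midpoints of the intervals, select an index $j$ of the cell that maximizes $|f_j(z)-f_j'(z')|$. The set $J$ of selected indices has at most $2M^3$ elements. Extend an optimal coupling of $P_J$ and $P_J'$ to the latent variables. Rounding these to midpoints shows that $|X_j-X_j'|\le|X_J-X_J'|_\infty+2\ep$ for every $j$ in an active cell. Moreover, $\E|X_J-X_J'|_\infty^2\le2K\lambda$. For the other $j\in B$, both variances are at most $\ep^2+4K\lambda$ and the means differ by at most $\lambda$. This proves \eqref{eq:block}.

By symmetry, \eqref{eq:block} also holds for the blocks $B'$ of $g'$. With $I$ running over the cells, each of the steps marked $\approx$ in
\[
P=\bigotimes_BP_B\approx\bigotimes_BP_B'=\bigotimes_IP_I'\approx\bigotimes_IP_I=\bigotimes_{B'}P_{B'}\approx\bigotimes_{B'}P_{B'}'=P'
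\]
has $\rho$-length at most $C\ep$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\ep,M,\lambda$ as in Lemma \ref{lem:marg}, and put $r=2M^3$. For each $s\le r$, the possible $s$-dimensional marginals have a $\lambda/10$-net, in the distance $W_J$, of log-cardinality at most $s\log s+Cs/\lambda\le Cr/\lambda$. As critics we take a Kantorovich potential for each pair of net elements, applied to each set of $s$ coordinates. The logarithm of their number is at most $Cr(\log d+1/\lambda)$, and each of them varies by at most $2K$. If $n\ge C\ep^{-12}\log d$, Hoeffding's inequality shows that, with probability at least $1-\ep$, all their empirical means are within $\lambda/10$ of their expectations.

Let $\hat g$ minimize the largest discrepancy from these empirical means over a finite $\lambda/10$-net of $\G$ for $\|\cdot\|_\infty$. On the event above, the expectations of each critic under $P_{\hat g}$ and $P_g$ differ by at most $3\lambda/10$. Passing to the nearest net elements gives $W_J(P_{\hat g},P_g)\le7\lambda/10$ for all $|J|\le r$. Lemma \ref{lem:marg} yields $\E\,\W(P_{\hat g},P_g)\le C\ep+2K\ep$. Choose $\ep=(C\log(d)/n)^{1/12}$; if this exceeds one, the assertion is trivial.
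\end{proof}

\section{Reduction to switched linear systems}

\subsection{Basic inequality}

\begin{defi}[Switched system]
Let $H$ be uniform on a unit cube, let $p$ be a prime and let $\mathcal W$ be a finite set. A \emph{switched system} with parameters $(p,q,k,Q)$ and $L$ rows consists of the following, for each $j\in[L]$:
\begin{itemize}
\item a \emph{control} $b_j=b_j(H)\in\{0,\dots,q-1\}$, which is a function of $\lfloor QH_v\rfloor$ for a single index $v=v(j)$,
\item linear forms $\ell_{j,0},\dots,\ell_{j,q-1}$ on $\F_p^{\mathcal W}$, each with at most $k$ nonzero coefficients.
\end{itemize}
Its \emph{load} is the largest number of pairs $(j,b)$ for which $\ell_{j,b}$ involves a given $w\in\mathcal W$.
\end{defi}

Let the \emph{masks} $U$ be uniform on $\F_p^{\mathcal W}$ and independent of $H$. For $\psi\in\F_p^L$, put
\[
x_j^\psi:=\psi_j+\ell_{j,b_j(H)}(U),\qquad V(H):=\big\{(\ell_{j,b_j(H)}(u))_{j\in[L]}:u\in\F_p^{\mathcal W}\big\}.
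\]
Given $H$, the vector $x^\psi$ is uniform on $\psi+V(H)$. With independent copies $H^0,\dots,H^n$ of $H$, define
\[
\mathcal K:=\bigcap_{i=1}^nV(H^i),\qquad\Gamma_n:=\frac1L\,\E\max_{\varphi\in\mathcal K}\dist(\varphi,V(H^0)).
\]
We will \emph{replicate} systems by taking several copies with disjoint rows and masks. The copies may share $H$, or each may have its own independent $H$. In both cases, $V$, $\mathcal K$ and the Hamming distance split over the copies. Hence $\Gamma_n$ and the load are unchanged.

\begin{prop}[Basic inequality]\label{prop:basic}
Consider a switched system with $\Gamma_n\ge\Gamma>0$. For each $\psi$, let $X^\psi\in\R^d$ be a bounded random vector with law $P_\psi$, defined jointly with $(H,U)$. Let $X_{(1)}^\psi,\dots,X_{(L)}^\psi$ be its restrictions to fixed disjoint blocks of coordinates. Suppose that:
\begin{itemize}
\item[(S)] There is a Markov kernel, not depending on $\psi$, that maps the law of $(H,x^\psi)$ to a law within total variation distance $\zeta$ of the law of $(H,X^\psi)$.
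\item[(M)] For each $j$, there are sets $C_j(b,x)$, not depending on $\psi$, that have $\ell^1$-distance at least $\delta$ for distinct pairs $(b,x)$ and satisfy $\IP(X_{(j)}^\psi\in C_j(b_j,x_j^\psi))\ge1-\gamma$ for all $\psi$.
\end{itemize}
If $\gamma+n\zeta\le\Gamma/8$, then every estimator based on $n$ independent copies of $(H,X^\psi)$ satisfies
\[
\max_\psi\E\,\W(\hat P,P_\psi)\ge\frac{\delta L\Gamma}{8d}.
\]
\end{prop}

\begin{proof}
Define the metric $\widetilde W:=\min\{1,\frac d{\delta L}\W\}$ and put $\|\varphi\|:=L^{-1}\E\dist(\varphi,V(H))\le1$.

Extend a coupling $(X,X')$ of $P_\psi$ and $P_{\psi'}$ to the underlying variables $(H,U)$ and $(H',U')$. If the pairs $(b_j,x_j)$ of the two sides agree, then $\psi_j-\psi_j'=\ell_{j,b_j(H)}(U'-U)$. They therefore disagree for at least $\dist(\psi-\psi',V(H))$ rows. By (M),
\[
\E|X-X'|_1\ge\delta L(\|\psi-\psi'\|-2\gamma).
\]
Since $d^{-1/2}|x|\ge d^{-1}|x|_1$, we obtain
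\begin{equation}\label{eq:sep}
\widetilde W(P_\psi,P_{\psi'})\ge\|\psi-\psi'\|-2\gamma .
\end{equation}

Now let $\psi$ be uniform, and let $\tilde P$ be any estimator based on $n$ copies $(H^i,x^i)$ of $(H,x^\psi)$. Given these data, $\psi$ and $\tilde P$, draw $\varphi$ uniformly from $\mathcal K$. The posterior of $\psi$ is uniform on a coset of $\mathcal K$. So $(\tilde P,\psi+\varphi)$ has the same law as $(\tilde P,\psi)$, and \eqref{eq:sep} gives
\[
2\,\E\,\widetilde W(\tilde P,P_\psi)\ge\E\,\widetilde W(P_\psi,P_{\psi+\varphi})\ge\E\|\varphi\|-2\gamma .
\]
Given $H^0,\dots,H^n$, let $\varphi^*\in\mathcal K$ attain the maximum in $\Gamma_n$. Then $\varphi+\varphi^*$ is also uniform on $\mathcal K$, and
\[
\dist(\varphi^*,V(H^0))\le\dist(\varphi+\varphi^*,V(H^0))+\dist(\varphi,V(H^0)).
\]
Thus $\E\|\varphi\|\ge\Gamma/2$, and $\E\,\widetilde W(\tilde P,P_\psi)\ge\Gamma/4-\gamma$.

Finally, let $\tilde P$ be $\hat P$ applied to the outputs of the kernel in (S). Since $\widetilde W\le1$, we get $\E\,\widetilde W(\hat P,P_\psi)\ge\Gamma/4-\gamma-n\zeta\ge\Gamma/8$.
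\end{proof}

\subsection{A system of almost linear size}

\begin{lem}\label{lem:rm}
Let $\eta\in(0,1/2]$, $m\ge1$ and $n\ge n_0(\eta)$. There is a switched system with $H\in[0,1]^m$, $q=k=2$ and load $4$ such that, with $C=C(\eta)$,
\[
L\le n^{1+\eta/4},\qquad p\le(\log n)^C,\qquad Q\le n^{1/m}(\log n)^C,\qquad\Gamma_n\ge(\log n)^{-C}.
\]
Each control is the $i$-th binary digit of some $H_v$, where $2^i\le Q$.
\end{lem}

\begin{proof}
Put $r=\lceil(8/\eta)\log_2\log n\rceil$, $D=\lceil\log_2(2n)/r\rceil$ and $T=rD$. Then $2n\le2^T\le2^{r+1}n$. By Bertrand's postulate, there is a prime $p\in(D2^r,2D2^r]$.

Let $\sigma_1,\dots,\sigma_T$ be distinct binary digits of $H_1,\dots,H_m$, taken from the first $\lceil T/m\rceil$ digits of each. Put $Q=2^{\lceil T/m\rceil}\le2^{r+2}n^{1/m}$. Let $e_0,\dots,e_D$ be the standard basis of $\F_p^{D+1}$, and let $s_1,\dots,s_T$ list the vectors $2^ie_l$ with $0\le i<r$ and $l\in[D]$. Then
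\[
s(H):=e_0+\sum_{t=1}^T\sigma_ts_t
\]
is uniform on the grid $\{1\}\times\{0,\dots,2^r-1\}^D$, which has $2^T$ points.

Both the rows and the masks are indexed by $(a,t)\in\F_p^{D+1}\times\Z/(T+1)\Z$. For $t\in[T]$, the row $(a,t)$ has control $\sigma_t$ and forms
\[
\ell_{(a,t),b}(u)=u(a,t)-u(a+bs_t,t+1),\qquad b=0,1 .
\]
The row $(a,0)$ has control $\sigma_1$, and both of its forms equal $u(a,0)-u(a+e_0,1)$. The load is $4$.

Given $H$, the selected forms are $u-u\circ\varpi$ for a permutation $\varpi$ of the index set. So $V(H)$ consists of the vectors that sum to zero on each cycle of $\varpi$. After $T+1$ steps, $\varpi$ has moved $(a,0)$ to $(a+s(H),0)$. Hence there are $p^D$ cycles, and each of them meets the layer $t=0$ in a line with direction $s(H)$.

Write $s(H^0)=(1,y_1,\dots,y_D)$ and define
\[
f(a):=a_0^{\,p-1-D(2^r-1)}\prod_{l=1}^D\ \prod_{0\le z<2^r,\ z\ne y_l}\frac{a_l-za_0}{y_l-z}.
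\]
This polynomial is homogeneous of degree $p-1$. It equals $1$ at $s(H^0)$ and vanishes at all other grid points. The sum $\sum_{\lambda\in\F_p}\lambda^i$ is $0$ for $0\le i<p-1$ and is $-1$ for $i=p-1$. Therefore
\[
\sum_{\lambda\in\F_p}f(a+\lambda s)=-f(s)\qquad\text{for all }a,s\in\F_p^{D+1}.
\]
Let $\varphi(a,0)=f(a)$, and $\varphi(a,t)=0$ for $t\ne0$. Then $\varphi\in V(H)$ whenever $s(H)\ne s(H^0)$. For $H=H^0$, every cycle sum of $\varphi$ is $-1$, so $\dist(\varphi,V(H^0))\ge p^D$. With probability at least $1-n2^{-T}\ge1/2$, the point $s(H^0)$ differs from $s(H^1),\dots,s(H^n)$. Since $L=(T+1)p^{D+1}$, we obtain $\Gamma_n\ge1/(2p(T+1))$.

It remains to bound $L$. For large $n$, we have $2D\le\log n\le2^{r\eta/8}$. Hence $p\le2^{r(1+\eta/8)}$ and $p^D\le(2^{r+1}n)^{1+\eta/8}$. As $p$, $T$ and $2^r$ are bounded by powers of $\log n$, all assertions follow.
\end{proof}

\subsection{A system with constant separation}

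In Lemma \ref{lem:rm}, one changed entry per cycle moves $\varphi$ into $V(H^0)$. To obtain a constant $\Gamma_n$, we replace the cycles by a sparse code.

\begin{lem}\label{lem:const}
There is an absolute constant $A_0$ such that, for every $n\ge2$, there is a switched system with $p=2$, $q=Q=4000$, $k=5$ and load at most $32q$ that satisfies
\[
\dim H\le A_0\log n,\qquad L\le n^{A_0},\qquad\Gamma_n\ge1/50 .
\]
\end{lem}

\begin{proof}
Let $t$ be the smallest even integer with $t\ge400\log(2n)$.

\emph{Step 1: A sparse matrix.} Draw $t$ independent rows in $\F_2^{t/2}$, each a sum of four independent uniformly chosen unit vectors. A given set of $s$ rows can sum to zero only if its $4s$ unit vectors can be grouped into equal pairs. This has probability at most $(4s)^{2s}(2/t)^{2s}$. So the probability that some set of at most $t/400$ rows is linearly dependent is at most
\[
\sum_{1\le s\le t/400}\Big(\frac{et}s\Big)^s\Big(\frac{8s}t\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{64e}{400}\Big)^s<1 .
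\]
Fix a matrix without such a set. Split each column with $w$ ones into $\lceil w/32\rceil$ columns with disjoint supports and at most $32$ ones each. Independent rows remain independent. We obtain $B\in\F_2^{t\times t'}$ with $t'\le t/2+4t/32=5t/8$. It has at most $4$ ones per row and $32$ per column, and every set of at most $t/400$ rows is independent.

\emph{Step 2: The system.} Let $H\in[0,1]^t$ and $b_v=\lfloor qH_v\rfloor$. Let $\mathcal A$ be the set of arrays $a=(a_{v,b})_{v\in[t],\,0\le b<q}$ with entries in $[8]$. The rows are the pairs $(a,v)\in\mathcal A\times[t]$, so $L=t8^{qt}\le n^{A_0}$. There are two kinds of masks:
\begin{itemize}
\item a vector $u(a)\in\F_2^{t'}$ for each $a\in\mathcal A$,
\item for each $(v,b)$, the values of a function $u'_{v,b}:\mathcal A\to\F_2$ that does not depend on the entry $a_{v,b}$.
\end{itemize}
The row $(a,v)$ has control $b_v$ and forms
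\[
\ell_{(a,v),b}(u,u')=(Bu(a))_v+u'_{v,b}(a).
\]
A mask of the first kind occurs in at most $32q$ forms, and one of the second kind in $8$.

Let $b_v^0$ be the controls of $H^0$, and put $\bar a=(a_{v,b_v^0})_{v\in[t]}\in[8]^t$. We consider vectors of the form $\varphi(a,v)=y(\bar a,v)$, where $y\in\F_2^{[8]^t\times[t]}$.

\emph{Step 3: Some such $\varphi$ is far from $V(H^0)$.} Fixing the entries of $a$ outside $\bar a$ partitions the rows into slices of size $N=t8^t$. On each slice, the restriction of $V(H^0)$ is the same subspace $V_0$ of $\F_2^{[8]^t\times[t]}$, and
\[
\dim V_0\le t'8^t+t8^{t-1}\le3N/4 .
\]
The binary entropy of $1/25$ is less than $0.243$. So at most $2^{(0.75+0.243)N}<2^N$ vectors are within distance $N/25$ of $V_0$. Choose $y$ outside this set. Then $\dist(\varphi,V(H^0))\ge L/25$.

\emph{Step 4: It belongs to $V(H)$ for most $H$.} Suppose that $I=\{v:b_v=b_v^0\}$ has at most $t/400$ elements. The rows of $B$ in $I$ are independent. We can therefore choose $u(a)$, as a function of $\bar a$ alone, such that $(Bu(a))_v=y(\bar a,v)$ for $v\in I$. Put
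\[
u'_{v,b_v}(a):=y(\bar a,v)-(Bu(a))_v .
\]
For $v\in I$, this function is zero. For $v\notin I$, it does not depend on $a_{v,b_v}$, since that entry is not part of $\bar a$. These masks are admissible, and they show that $\varphi\in V(H)$.

Given $H^0$, the number $|I|$ is binomial with parameters $t$ and $1/q$. By Chernoff's bound,
\[
\IP(|I|>t/400)\le(400e/q)^{t/400}\le e^{-t/400}\le1/(2n).
\]
So $\varphi\in\mathcal K$ with probability at least $1/2$, and $\Gamma_n\ge1/50$.
\end{proof}

\section{Realization by smooth generators}

A uniform latent variable $z$ and an integer $s$ yield a \emph{symbol} $\lfloor sz\rfloor$ and a \emph{fraction} $sz-\lfloor sz\rfloor$. They are independent, the symbol is uniform on an alphabet of size $s$, and the fraction is uniform on $[0,1)$. For $\tau\in(0,1/4)$, let $\chi_\tau:[0,1]\to[0,1]$ be a smooth function that vanishes near $0$ and $1$, equals $1$ on $[\tau,1-\tau]$, and satisfies $|\chi_\tau^{(i)}|\le C_i\tau^{-i}$.

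Whenever a component uses the symbol of a latent variable, we multiply it by $\chi_\tau$ of the corresponding fraction. We call this the \emph{cut-off}. It removes all discontinuities, since the symbol is locally constant on its support. To bound H\"older norms, we use the following fact. If $f$ is a smooth function of at most three variables and $|\partial^\alpha f|\le C_\alpha\Lambda^{|\alpha|}$ with $\Lambda\ge1$, then its $C^\beta$-norm is at most $C\Lambda^\beta$. This follows from $\min\{1,\Lambda h\}\le(\Lambda h)^\theta$ for $0<\theta\le1$.

\subsection{Generators with two arguments}

\begin{lem}\label{lem:two}
Let $d_g\ge2$. Consider a switched system with $\Gamma_n\ge\Gamma>0$, put $B=qk+2$, and suppose that $d\ge BL$. Then
\[
R_n(m,\Delta)\ge\frac{c(\beta,K)\,\Gamma}{B\max\{p,q\}}\Big(\frac\Gamma{B\max\{Q,p^{qk}\}}\Big)^\beta
\]
in each of the following cases: (a) $\Delta\ge BL$; (b) $m\ge\dim H$, and $\Delta$ is at least the load and at least $qk+1$.
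\end{lem}

\begin{proof}
Replicate the system $\lfloor d/(BL)\rfloor$ times, with independent copies of $H$ in case (a) and with a shared $H$ in case (b). The new system has $L'\ge d/(2B)$ rows.

The latent variables are the coordinates of $H$, one variable with symbol $U_w$ for each mask, and one variable for each row $j$, whose symbol is a uniform array $(\varrho_{j,b,i})_{0\le b<q,\,i\in[k]}\in\F_p^{qk}$. Write $\ell_{j,b}(u)=\sum_{i=1}^kc_{j,b,i}u_{w(j,b,i)}$, allowing zero terms. The block of row $j$ is built from the $B$ integers
\[
b_j,\qquad y_{j,b,i}:=c_{j,b,i}U_{w(j,b,i)}+\varrho_{j,b,i},\qquad y_j:=\psi_j-\sum_{i=1}^k\varrho_{j,b_j,i},
\]
where the last two are computed in $\F_p$. Each of them depends on at most two symbols, and
\begin{equation}\label{eq:decode}
x_j^\psi=y_j+\sum_{i=1}^ky_{j,b_j,i}.
\end{equation}
We multiply each integer by its cut-offs and by $\kappa$, where
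\[
\tau=\frac\Gamma{16B},\qquad\kappa=\frac c{\max\{p,q\}}\Big(\frac\tau{\max\{Q,p^{qk}\}}\Big)^\beta .
\]
Coordinates outside the blocks are zero. For small $c=c(\beta,K)$, all components have $C^\beta$-norm at most $K$. In case (a), each latent variable enters only one copy, so its fan-out is at most $BL$. In case (b), the fan-out of a mask is at most the load, and that of a row variable is $qk+1$. So the generators belong to $\G(m,\Delta)$.

The $y_{j,b,i}$ are i.i.d.\ uniform and independent of $(H,U)$. Together with $(H,x^\psi)$, they determine the $y_j$ by \eqref{eq:decode}. The fractions of the masks and row variables are independent of all these quantities. Hence (S) holds with $\zeta=0$.

Let $C_j(b,x)$ be $\kappa$ times the set of integer vectors whose first entry is $b$ and for which the right side of \eqref{eq:decode} is $x$. These sets are disjoint subsets of $\kappa\Z^B$, so we may take $\delta=\kappa$. A block involves at most $B$ latent variables. All of its cut-offs therefore equal one with probability at least $1-2\tau B$, and (M) holds with $\gamma=\Gamma/8$. Proposition \ref{prop:basic} gives the lower bound $\kappa L'\Gamma/(8d)\ge\kappa\Gamma/(16B)$.
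\end{proof}

\begin{proof}[Proofs of Theorem \ref{thm:threshold} and Theorem \ref{thm:global}(i)]
The system of Lemma \ref{lem:rm} has $B=6$ and $BL\le n^{1+\eta}$ for large $n$. For this system, the bound of Lemma \ref{lem:two} is at least $n^{-\beta/\dim H}(\log n)^{-C}$. Case (b) with $\dim H=m$ gives Theorem \ref{thm:global}(i). Case (a) with $\dim H=\lceil\log n\rceil$ gives Theorem \ref{thm:threshold}(i).

For the system of Lemma \ref{lem:const}, the numbers $p,q,k,Q,\Gamma$ and the bound on the load are absolute constants. Cases (a) and (b) give the two statements of Theorem \ref{thm:threshold}(ii), with a sufficiently large absolute constant $A$.
\end{proof}

\subsection{Generators with three arguments}

In Lemma \ref{lem:two}, reading the digits of $H$ costs the factor $Q^{-\beta}$. We now reduce this cost to $Q^{-1}$. No component will use a digit of $H$, and (S) will hold only approximately.

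\begin{proof}[Proof of Theorem \ref{thm:global}(ii)]
Take the system of Lemma \ref{lem:rm}, with $\Gamma=(\log n)^{-C}$. Call a positive quantity \emph{tame} if it lies between $(\log n)^{-C}$ and $(\log n)^C$ for some $C=C(\eta,\beta,K)$. Put
\[
\tau_1=\frac\Gamma{200},\quad N=\Big\lceil\frac{(\log n)^2}{\tau_1^2}\Big\rceil,\quad\mu=\frac1{8(2N+1)},\quad M=\Big\lceil\frac{200p^2}{\mu^2\Gamma}\Big\rceil,\quad\tau=\frac\Gamma{100(M+4)},
\]
and $\kappa=c\,(\tau/(p+N))^\beta$. All of these are tame. Let $\zeta_0=1/(n^2d)$, and assume that $n$ is large.

\emph{Step 1: A trigonometric switch.} On $\R/\Z$, consider the probability density proportional to $\cos^{2N}(\pi\vartheta)$. Its normalizing factor is $4^N/\binom{2N}N\le2N+1$. Its mass outside $[-\tau_1/2,\tau_1/2]$ is therefore at most $(2N+1)\exp(-N\pi^2\tau_1^2/4)$. This is at most $\zeta_0$, because $d\le n^{1/\eta}$. Let $\Pi_0$ be the convolution of this density with the indicator of $[\tau_1/2,1/2-\tau_1/2]$, and let $\Pi_1=\Pi_0(\cdot-1/2)$. Then $0\le\Pi_0\le1$ and
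\begin{equation}\label{eq:switch}
\Pi_0\ge1-\zeta_0\ \text{ on }[\tau_1,1/2-\tau_1],\qquad\Pi_0\le\zeta_0\ \text{ on }[1/2,1].
\end{equation}
Both functions are trigonometric polynomials of degree at most $N$ with coefficients of modulus at most one. Each coefficient is the average of two complex numbers of modulus one. So there are phases $\alpha_{b,\omega,\iota}$ with
\begin{equation}\label{eq:fourier}
\Pi_b(\vartheta)=\frac12\sum_{|\omega|\le N}\sum_{\iota=1}^2\e(\omega\vartheta+\alpha_{b,\omega,\iota}),\qquad b=0,1 .
\end{equation}

\emph{Step 2: A noisy transmission of $x_j^\psi$.} Fix a row $j$, whose control is the $i$-th digit of $H_v$. Put $\vartheta_j=2^{i-1}H_v\bmod1$, so that $b_j=\mathbf 1_{\{\vartheta_j\ge1/2\}}$, and put $x_{j,b}=\psi_j+\ell_{j,b}(U)$. Let $\sigma=(b,\omega,\iota)$ be uniform on $\{0,1\}\times\{-N,\dots,N\}\times\{1,2\}$. Let $\nu$ have density $1+\frac12\cos(2\pi z)$ on $[0,1]$. Both are drawn independently of everything else. Define
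\begin{equation}\label{eq:xi}
\xi:=\frac{x_{j,b}}p+\omega2^{i-1}H_v+\alpha_\sigma+\nu\pmod1 .
\end{equation}
By \eqref{eq:fourier}, the density of $\xi$ given $(H,U)$ is
\begin{equation}\label{eq:density}
z\mapsto1+2\mu\operatorname{Re}\big(\e(-z)\Lambda_j\big),\qquad\Lambda_j:=\sum_{b=0}^1\Pi_b(\vartheta_j)\,\e(x_{j,b}/p).
\end{equation}
In particular, $\E[\e(\xi)\mid H,U]=\mu\Lambda_j$. By \eqref{eq:switch}, the summand with $b\ne b_j$ always has modulus at most $\zeta_0$.

\emph{Step 3: The generator.} We realize $\sigma$ and each mask as the symbol of its own latent variable. We realize $\nu$ by applying its quantile function, which is smooth on $[0,1]$, to another latent variable. Modulo one, \eqref{eq:xi} is a sum of $J=Q+6$ terms $t_1,\dots,t_J$:
\begin{itemize}
\item $Q$ copies of $\omega2^{i-1}H_v/Q$,
\item the term $\psi_j/p+\alpha_\sigma$ and the term $\nu$,
\item four terms $\mathbf 1_{\{b=b'\}}\,c'U_w/p$, one for each $b'\in\{0,1\}$ and each summand $c'u_w$ of $\ell_{j,b'}$.
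\end{itemize}
Each term depends on at most two latent variables. With fresh latent variables $G_l,G_l'$, $l\in\Z/J\Z$, form the $2J$ points
\begin{equation}\label{eq:points}
\e(t_l+G_l),\qquad\e(G_l'-G_{l+1}'-G_l).
\end{equation}
Each point depends on at most three latent variables. The map $(G,G')\mapsto(G_l,\,G_l'-G_{l+1}'-G_l)_l$ is a homomorphism onto the subgroup of $(\R/\Z)^{2J}$ with coordinate sum zero. So, given all other latent variables, the points \eqref{eq:points} are uniform subject to their product being $\e(\xi)$.

We record each point $z$ by the two coordinates $\kappa(1+\operatorname{Re}z)$ and $\kappa(1+\operatorname{Im}z)$, multiplied by the cut-offs $\chi_\tau$ of the symbols that it uses. The block of row $j$ consists of $M$ repetitions of this construction, each with fresh $\sigma,\nu,G,G'$, together with $Q$ copies of $\kappa H_v$. It has $B=4JM+Q$ coordinates, so $B/Q$ is tame.

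Since $2^i\le Q$, each term has derivative at most $N$ in absolute value with respect to $H_v$. The alphabets have sizes $p$ and $4(2N+1)$. Hence all components have $C^\beta$-norm at most $K$ if $c$ is small. Every latent variable outside $H$ has fan-out at most $\max\{2J,8M\}$. Since $m\ge2/\eta$, we have $Q\le n^{\eta/2}(\log n)^C$. This fan-out is therefore at most $n^\eta\le\Delta$, and $BL\le n^{1+\eta}\le d$. Replicate the system $\lfloor d/(BL)\rfloor$ times with a shared $H$, which gives $L'\ge d/(2B)$ rows, and set the remaining coordinates to zero. The resulting generators belong to $\G(m,\Delta)$.

\emph{Step 4: Condition (S).} Given $(H,U)$, the variables $\xi$ of all rows and repetitions are independent, and there are at most $d$ of them. Given $(H,x^\psi)$, the kernel draws them independently from \eqref{eq:density}, with $\Lambda_j$ replaced by $\Pi_{b_j}(\vartheta_j)\e(x_j^\psi/p)$. This changes each conditional law by at most $\zeta_0$ in total variation. The kernel then draws the points \eqref{eq:points} uniformly subject to their products, draws independent fractions, and forms the coordinates. None of these steps uses $\psi$. So (S) holds with $\zeta=d\zeta_0$, and $n\zeta=1/n\le\Gamma/16$.

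\emph{Step 5: Condition (M).} Let $C_j(b,x)$ be the set of block vectors with the following properties:
\begin{itemize}
\item the last $Q$ coordinates equal $\kappa h$ for some $h$ with $2^{i-1}h-b/2\in[\tau_1,1/2-\tau_1]$ modulo one,
\item the other coordinates record points of modulus one, with all cut-offs equal to one,
\item the average $S$, over the $M$ repetitions, of the products of these points satisfies $|S-\mu\e(x/p)|\le\mu/p$.
\end{itemize}
For $(b,x)=(b_j,x_j^\psi)$, the first property fails with probability $4\tau_1$. The probability that some cut-off of the block differs from one is at most $2\tau(M+4)$. If the first property holds, \eqref{eq:switch} gives $|\Lambda_j-\e(x_j^\psi/p)|\le2\zeta_0\le1/(2p)$. By Chebyshev's inequality given $(H,U)$, the average of the $M$ values $\e(\xi)$ is within $\mu/(2p)$ of $\mu\Lambda_j$, except with probability $4p^2/(M\mu^2)$. Each of these three probabilities is at most $\Gamma/50$. So we may take $\gamma=3\Gamma/50$, and $\gamma+n\zeta\le\Gamma/8$.

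Now take two vectors from $C_j(b,x)$ and $C_j(b',x')$. If $b\ne b'$, then $2^{i-1}|h-h'|\ge2\tau_1$, so their $\ell^1$-distance is at least $Q\kappa|h-h'|\ge\kappa\tau_1$. If $x\ne x'$, then $|\e(x/p)-\e(x'/p)|\ge4/p$, so $|S-S'|\ge2\mu/p$. For points of modulus one, $|\prod z_l-\prod z_l'|\le\sum|z_l-z_l'|$. Hence the $\ell^1$-distance is at least $\kappa|S-S'|$. Thus (M) holds with the tame number $\delta=\kappa\min\{\tau_1,\mu/p\}$.

Proposition \ref{prop:basic} now gives
\[
R_n(m,\Delta)\ge\frac{\delta L'\Gamma}{8d}\ge\frac{\delta\Gamma}{16B}\ge\frac{(\log n)^{-C}}Q\ge n^{-1/m}(\log n)^{-C'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ts}]
Both constructions for Theorem \ref{thm:global} use at most $d\le d_Z-m$ latent variables besides $H$, so we may take $Y=H$. Proposition \ref{prop:basic} allows the estimator to observe $H$. Apply it to $\hat P=\int\hat P_y\,\mathrm dy$. By convexity, $\W(\hat P,P_g)\le\int\W(\hat P_y,P_{g,y})\,\mathrm dy$, which gives the assertion.
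\end{proof}

\end{document}
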